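# Instance Optimal Adaptive Regularisation for Poisson Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive regularisation replaces the small Tikhonov parameter $\alpha$ of an optimal control problem by a function $a\ge\alpha$. This lowers the effective dimension of the problem and introduces an inconsistency. We determine, up to constants, the best trade-off between the two over **all measurable weights** $a$ in the control cost. We treat distributed Poisson control, without control or state constraints, on an interval, a Lipschitz polygon or a convex polyhedron in $\mathbb R^n$, $n\le3$.

Given the optimal control, a marking procedure on rings meets any inconsistency tolerance up to a factor $1+\gamma$. Its effective dimension is at most $C\gamma^{-n-3}(1+N^*)$, where $N^*$ is the least possible value. For a target observed in Gaussian white noise of known level, a data-driven version satisfies an oracle inequality against the expected excess cost of every weight. It loses one logarithm in the variance term, and this loss is unavoidable. The constants depend only on the domain. The analysis is at the continuous level, with linear and convex subproblems solved exactly.

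**Keywords:** PDE-constrained optimal control, Adaptive regularisation, Instance optimality, Effective dimension, Oracle inequalities

## 1 Introduction

Tracking problems constrained by elliptic equations are usually posed with a small regularisation parameter $\alpha$. As $\alpha$ decreases, more modes of the control respond to the target. The reduced problem becomes stiffer and its solution becomes more sensitive to errors in the data. Often, however, the target needs the small parameter in only part of the domain.

Power and Pryer [1] exploit this by replacing $\alpha$ with a function $\alpha_h$, $\alpha\le\alpha_h\le1$, which they lower wherever an inconsistency estimator is large. They prove a posteriori error bounds, and their experiments show that $\alpha_h$ can stay orders of magnitude above $\alpha$ in much of the domain. This raises two questions. How much can the best possible choice of $\alpha_h$ gain, and how can that choice be found?

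Earlier work gives rules for particular choices. Langer, Löscher, Steinbach and Yang [2, 3] tie the parameter to the mesh size and estimate the distance to the target. Spatially varying weights are learned and analysed in imaging [4, 5]. For univariate smoothing splines, Wang, Du and Shen [6] optimise an asymptotic risk over smooth penalties, and Davies and Meise [7] adjust weights until the residual passes a multiresolution test. The survey [8] identifies the obstacle: optimising the weight is in general a nonconvex problem.

Optimality results are known for other families of competitors. There are oracle inequalities for ordered or finite families of smoothers [9, 10], rates over smoothness classes for wavelet and kernel methods [11, 12], and instance optimality for tree approximation [13]. We know of no result that compares a constructed regularisation of a control problem with all measurable ones.

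We prove such a result for the model problem of [1] on an interval, a Lipschitz polygon or a convex polyhedron. A weight $a\ge\alpha$ is assessed by two numbers. Its *inconsistency* $E(a)$ is the increase in optimal cost that it causes, and bounds the errors in the state and the control. Its *effective dimension* $N(a)$ is the trace of the map from target to optimal state. The main results are as follows.

1. **Two-sided estimate** (Theorems 4.1 and 4.2). For each $\lambda>0$, the infimum of $E(a)+\lambda(1+N(a))$ is comparable to $\lambda(m+1)$. Here $m$ is the number of disjoint rings, selected greedily, on which a local estimator exceeds $\lambda$.
2. **Instance optimality** (Theorem 4.3). Suppose that some measurable weight has $E(a)\le\mathtt{tol}$ and $N(a)\le N$. From the optimal control we construct $\alpha_h$ with $E(\alpha_h)\le(1+\gamma)\mathtt{tol}$ and $N(\alpha_h)\le C\gamma^{-n-3}(1+N)$, for any $\gamma\in(0,1]$.
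3. **Oracle inequality** (Theorems 5.1 and 5.2). Under white noise of known level $\sigma$, a fixed weight has expected excess cost $E(a)+\sigma^2N(a)$. With high probability, a weight chosen from the data matches the best such cost, up to a constant and a factor $\log(2/\alpha)$ on the variance term $\sigma^2(1+N(a))$. No estimator avoids this factor.

Our setting differs from [1] in two ways. We place the weight in the cost functional, whereas [1] places it in the diffusion term of the optimality system; the two agree for constant weights. We also do not discretise. The algorithms reduce the nonconvex problem to a number of linear or convex subproblems that is polynomial in $1/\alpha$ per iteration, and we assume these are solved exactly.

Several ingredients have precedents. Rings were used for nonlinear approximation in [14]. The greedy piercing of fat sets and the counting argument for quadtrees come from computational geometry [15, 16]. Counting eigenvalues by disjoint boxes follows Fefferman and Phong [17]. Alternating improvement with coarsening follows [18, 19], and our confidence region is a multiscale constraint of the kind surveyed in [8].

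Section 2 sets out the problem and its dual formulation. Section 3 describes the algorithm, and section 4 proves the upper and lower bounds. Section 5 treats noisy targets, and section 6 gives two examples.

## 2 Optimal Control Problem

Let $\Omega\subset(0,1)^n$, $n\le3$, be an interval, a Lipschitz polygon or a convex polyhedron. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. For a set $U$, the symbols $\|\cdot\|_U$ and $\int_U$ refer to $U\cap\Omega$. Constants $C$ depend only on $\Omega$.

Let $S:L^2(\Omega)\to L^2(\Omega)$ be the solution operator of the Poisson equation with zero Dirichlet data. Its range is
$$Z:=\{y\in H^1_0(\Omega):\Delta y\in L^2(\Omega)\}.$$
Since $n\le3$, we have $(Sg)(x)=\langle G_x,g\rangle$, where the Green's functions satisfy $\|G_x\|\le C$. By [20, Chapters 3 and 4], there is a subspace $Z_0\subset Z$ of finite codimension with
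$$\|y\|_{H^2(\Omega)}\le C\|\Delta y\|\qquad\forall y\in Z_0.\tag{1}$$
This regularity is used only in Lemma 2.2(b).

### 2.1 Inconsistency and Effective Dimension

A *weight* is a measurable function $a:\Omega\to(0,\infty]$ that is bounded away from zero. For a target $d\in L^2(\Omega)$, set
$$\mathcal J_a(g):=\|Sg-d\|^2+\int ag^2,\qquad \|g\|_a^2:=\|Sg\|^2+\int ag^2,$$
with $\infty\cdot0=0$. Let $f_a$ minimise $\mathcal J_a$.

Fix $\alpha\in(0,1]$. The control problem of [1] has the solution $f:=f_\alpha$, $u:=Sf$, characterised by $(S^2+\alpha)f=Sd$. It satisfies $\mathcal J_\alpha(g)-\mathcal J_\alpha(f)=\|g-f\|_\alpha^2$.

Let $\mathcal A$ be the set of all weights $a\ge\alpha$. The inconsistency of $a\in\mathcal A$ is
$$E(a):=\min\mathcal J_a-\min\mathcal J_\alpha=\min_g\Big(\|g-f\|_\alpha^2+\int(a-\alpha)g^2\Big).\tag{2}$$
In particular,
$$\|Sf_a-u\|^2+\alpha\|f_a-f\|^2\le E(a).$$
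The last expression in (2) makes sense for every $f\in L^2(\Omega)$, and we then write it as $E(a;f)$. The triangle inequality gives
$$E(a;f)^{1/2}\le E(a;f')^{1/2}+\|f-f'\|_\alpha.\tag{3}$$

The operator $K_a:=Sa^{-1}S=\int G_x\otimes G_x\,a(x)^{-1}dx$ is nonnegative and of trace class. The optimality condition $f_a=a^{-1}S(d-Sf_a)$ gives
$$Sf_a=H_ad,\qquad H_a:=K_a(I+K_a)^{-1},\qquad \min\mathcal J_a=\langle d,(I+K_a)^{-1}d\rangle.\tag{4}$$
The effective dimension is $N(a):=\operatorname{tr}H_a$.

**Remark (Meaning of the effective dimension).** This is the usual number of degrees of freedom of a linear smoother [21]. It measures stiffness: the reduced Hessian, preconditioned by $a$, has at most $2N(a)$ eigenvalues outside $[1,2]$. It also measures the sensitivity to noise exactly, as shown in (20).

### 2.2 Dual Formulation

For $y\in Z$ and a weight $a$, define
$$[y]_a^2:=\|\Delta y\|^2+\int\frac{y^2}{a},\qquad \kappa_a(x):=\sup_{y\ne0}\frac{y(x)^2}{[y]_a^2}=\langle G_x,(I+K_a)^{-1}G_x\rangle.$$

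**Lemma 2.1 (Dual form of the inconsistency).** *Let $a\in\mathcal A$, $\theta:=\alpha/a$ and $f\in L^2(\Omega)$. Then*
$$E(a;f)=\max_{y\in Z}F_a(y),\qquad F_a(y):=\int(1-\theta)(\alpha f^2+2fy)-[y]_a^2.$$
*The maximiser satisfies $[y]_a^2\le E(a;f)$.*

*Proof.* Pointwise,
$$\alpha(g-f)^2+(a-\alpha)g^2=a(g-\theta f)^2+\alpha(1-\theta)f^2.$$
Substitute $g'=g-\theta f$ in (2) and apply (4) to the target $d'=S((1-\theta)f)$. This gives
$$E(a;f)=\alpha\int(1-\theta)f^2+\max_\psi\big(2\langle d',\psi\rangle-\langle(I+K_a)\psi,\psi\rangle\big).$$
Now put $y=S\psi$. At the maximiser the second term equals $[y]_a^2$. ∎

For an open set $U\subset\mathbb R^n$, let $Z(U)$ consist of those $y\in Z$ with $y=\Delta y=0$ almost everywhere in $\Omega\setminus U$. Let $P_U$ be the orthogonal projection onto the closed space $\Delta Z(U)$, and set
$$k_U(x):=\|P_UG_x\|^2,\qquad t_U(a):=\int_U\frac{k_U}{a}=\operatorname{tr}(P_UK_aP_U).$$
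For a Lipschitz set $U\Subset\Omega$, $k_U$ is the diagonal of the Green's function of the clamped plate on $U$. By definition,
$$y(x)^2\le k_U(x)\|\Delta y\|^2\qquad\forall y\in Z(U).\tag{5}$$

**Lemma 2.2 (Effective dimension).**

*(a) If weights satisfy $1/a\le1/b+1/b'$, then*
$$N(a)\le N(b)+N(b')\qquad\text{and}\qquad N(a)\le N(b)+\int\frac{\kappa_b}{b'}.$$

*(b) Let $0<\varepsilon\le1$. If $a=(\varepsilon\ell)^4$ on a cube of side $\ell$ and $a=\infty$ elsewhere, then $N(a)\le C\varepsilon^{-n}$.*

*(c) If $U_1,\dots,U_m$ are disjoint open sets, then $\sum_i\min(1,t_{U_i}(a))\le2N(a)$.*

*Proof.* (a) We have $K_a\le K_b+K_{b'}$. With $B=(I+K_b+K_{b'})^{-1}$, the min–max principle gives $N(a)\le\operatorname{tr}(K_bB)+\operatorname{tr}(K_{b'}B)$. Both claims follow from $B\le(I+K_b)^{-1}$ and $B\le(I+K_{b'})^{-1}$.

(b) Divide the cube into $k^n$ equal cubes. Consider those $y\in Z_0$ whose image under a fixed $H^2$ extension operator is orthogonal to affine functions on each small cube. They form a subspace of $Z$ of codimension at most $Ck^n$. On it, the Bramble–Hilbert lemma and (1) give
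$$\int y^2/a\le C(\varepsilon k)^{-4}\|\Delta y\|^2.$$
Hence the eigenvalues of $K_a$ satisfy $\nu_j\le C\varepsilon^{-4}j^{-4/n}$ for $j\ge C$. Since $4/n>1$, we obtain $N(a)\le\sum_j\min(1,\nu_j)\le C\varepsilon^{-n}$.

(c) The spaces $\Delta Z(U_i)$ are orthogonal, and the compression of $K_a$ to their sum is block diagonal. Compression does not increase eigenvalues. A block with eigenvalues $\nu_j$ and trace $t$ satisfies
$$\sum_j\frac{\nu_j}{1+\nu_j}\ge\frac t{1+t}\ge\frac12\min(1,t).$$
Summing over the blocks proves the claim. ∎

## 3 Adaptive Regularisation on Rings

A graded mesh needs elements at every scale around an isolated feature, whereas a weight can resolve that feature with bounded effective dimension. We therefore localise on rings, each of which may span many scales.

### 3.1 Rings and Coverings

In this section distances are taken in the maximum norm. Thus $B(x,r)$ is the open cube with centre $x$ and side $2r$, and $B(x,0)=\emptyset$. A *dyadic* number is an integer power of two.

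Let $\alpha^{1/4}\le\varepsilon\le1$, and let $\delta\le1/2$ be the dyadic number with
$$(2\varepsilon\delta)^4\le\alpha<(4\varepsilon\delta)^4.\tag{6}$$

**Definition 3.1 (Rings).** A *ring* is a set $U=B(x_U,R)\setminus\overline{B(x_U,r)}$. Here $x_U\in\frac\delta2\mathbb Z^n$, the radius $R\in[\delta,1]$ is dyadic, and $r$ is either zero or a dyadic number in $[\delta,R/4]$. The ring is *small* if $R\le2\delta$. Its *reference weight* is
$$b_U:=\begin{cases}r^4&\text{on }U\cap B(x_U,32r),\\ R^4&\text{on the rest of }U,\\ \infty&\text{outside }U.\end{cases}$$
We write $\mathcal R$ for the set of rings that meet $\Omega$.

Note that $b_U\ge\delta^4$. Counting centres and radii, and using Lemma 2.2(a) and (b), we have
$$\#\mathcal R\le C\alpha^{-n/4}\log^2(2/\alpha),\qquad N(\varepsilon^4b_U)\le C\varepsilon^{-n}.\tag{7}$$

**Lemma 3.2 (Packing and covering).** *Let $\mathcal M\subset\mathcal R$ contain no small ring. One can construct disjoint rings $V_1,\dots,V_m\in\mathcal M$, $m\ge0$, and a family $\mathcal P\subset\mathcal R\setminus\mathcal M$ of at most $C(m+1)$ rings, called cells, with the following properties.*

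*There are sets $\Omega_U\subset U$, $U\in\mathcal P$, that partition $\Omega$ up to a null set. There are smooth functions $\varphi_U\ge0$ on $\Omega$ with $\sum_U\varphi_U=1$ and $\varphi_UZ\subset Z(U)$. Moreover:*

*(i) $\mathcal P$ is a union of at most $C$ families of disjoint sets. Each cell meets at most $C$ of the sets $\Omega_{U'}$, and $\varphi_U\ge1/C$ on $\Omega_U$.*

*(ii) For $y\in Z$ and $0<s\le1$,*
$$\|\Delta(\varphi_Uy)-\varphi_U\Delta y\|^2\le C\Big(s^2\|\Delta y\|_U^2+s^{-2}\int_U\frac{y^2}{b_U}\Big).$$

*(iii) For $v\in L^2(\Omega)$ and any functions $w_U\in Z$,*
$$\Big\|\Delta\sum_U\varphi_Uw_U\Big\|^2\le C\sum_U\Big(\|\Delta w_U\|^2+\int_U\frac{(v-w_U)^2}{b_U}\Big).$$

*Proof.* We proceed in five steps.

**1. Packing and piercing.** Go through $\mathcal M$ in order of increasing outer radius. Keep a ring if it is disjoint from those already kept. This gives $V_1,\dots,V_m$, with outer radii $R_i\ge4\delta$. Set
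$$X:=\{0\}\cup\bigcup_{i=1}^m\Big(\tfrac{R_i}4\mathbb Z^n\cap B(x_{V_i},\tfrac32R_i)\Big)\subset\delta\mathbb Z^n.$$
Then $\#X\le1+12^nm$.

Every $U\in\mathcal M$ shares a point $x$ with some $V_i$ whose outer radius is no larger. The point $x$ lies in an open cube of side $R_i/2$ contained in $U$. That cube contains a point of $\frac{R_i}4\mathbb Z^n$, which belongs to $X$. Hence every ring in $\mathcal M$ meets $X$.

**2. Leaves and clusters.** For a cube $Q$ of side $\ell_Q$, let $sQ$ be the concentric open cube of side $s\ell_Q$. Start from $[0,1]^n$. Divide a cube into $2^n$ children whenever $\ell_Q>\delta$ and $\overline{3Q}$ meets $X$. Call the final cubes *leaves*.

Let $\rho(x):=\max(\delta,\operatorname{dist}(x,X))$. A leaf $Q$ was not divided and its parent was, so
$$\ell_Q/2\le\rho\le5\ell_Q\quad\text{on }\overline{2Q}.\tag{8}$$
Leaves whose doubles meet therefore have sides within a factor $10$. Consequently each double meets at most $C$ others.

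For nonempty $P\subset X$, let $r_P$ be the least dyadic number that is at least $\max(\delta,2\operatorname{diam}P)$. Let $R_P$ be the greatest dyadic number that is at most $\frac14\min(1,\operatorname{dist}(P,X\setminus P))$. Call $P$ a *cluster* if $R_P\ge4r_P$. In that case fix $x_P\in P$ and set
$$U_P:=B(x_P,R_P)\setminus\overline{B(x_P,r_P)}.$$
This ring misses $X$, and
$$\tfrac12|x-x_P|\le\rho(x)\le|x-x_P|\quad\text{on }\overline{U_P}.\tag{9}$$
Since $P=X\cap B(x_P,r_P)$, the clusters can be listed by trying each centre and dyadic radius.

A cluster satisfies $\operatorname{diam}P<\operatorname{dist}(P,X\setminus P)$. Two clusters are therefore nested or disjoint, and there are fewer than $2\#X$ of them.

Their rings are disjoint. Indeed, if $P\cap P'=\emptyset$, then $|x_P-x_{P'}|\ge4\max(R_P,R_{P'})$. If $P\subsetneq P'$, then $4R_P\le\operatorname{diam}P'$, so $B(x_P,R_P)$ lies in the hole of $U_{P'}$.

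Assign a leaf $Q$ to the ring $U(Q):=U_P$ if $2Q\subset U_P$. If there is no such cluster, call $Q$ *thick* and put $U(Q):=2Q$. Let $\mathcal P$ consist of the rings $U(Q)$ that meet $\Omega$. Let $\Omega_U$ be the part of $\Omega$ covered by the leaves assigned to $U$. Each cell is small or misses $X$, so $\mathcal P\cap\mathcal M=\emptyset$.

**3. Counting thick leaves.** By (8), at most $C\#X$ leaves have side below $64\delta$ or above $1/64$. Let $Q$ be any other thick leaf and let $\ell$ be its side. Choose $p\in X$ within $5\ell$ of its centre. We claim that some $p'\in X$ satisfies
$$\ell/64\le|p-p'|\le64\ell.$$
Otherwise $P=X\cap B(p,\ell/64)$ has $r_P\le\ell/16$ and $R_P\ge8\ell$. It is then a cluster with $2Q\subset U_P$, which contradicts thickness.

Order $X$ as $x_1,x_2,\dots$, each time choosing a point farthest from its predecessors. Let $s_j$ be that distance, with $s_1=\infty$. The $s_j$ are nonincreasing, and each point of $X$ is within $\ell/256$ of some $x_j$ with $s_j>\ell/256$.

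Apply this to $p$ and $p'$. We obtain two distinct points at distance at most $65\ell$. The later one, $x_j$, has $\ell/256<s_j\le65\ell$ and lies within $70\ell$ of the centre of $Q$. A given $x_j$ arises in this way from at most $C$ leaves. Hence $\#\mathcal P\le C\#X\le C(m+1)$.

**4. Interfaces.** Suppose $Q'$ is not assigned to $U_P$ but $2Q'$ meets $U_P$. Then $2Q'$ contains a point of $\partial U_P$, at distance $h\in\{r_P,R_P\}$ from $x_P$. By (8) and (9),
$$h/10\le\ell_{Q'}\le2h,\qquad 2Q'\subset B(x_P,5h).$$
There are at most $C$ such leaves. Together with step 2, this proves the first two assertions of (i).

Suppose also that $Q$ is assigned to $U_P$ and that $2Q$ meets $2Q'$. Then (8) and (9) give $h/100\le\ell_Q\le10h$ and $2Q\subset B(x_P,25h)$.

Call $Q$ an *interface leaf* if $2Q$ meets the double of a leaf assigned to a different ring. We have shown that every interface leaf satisfies
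$$b_{U(Q)}\le C\ell_Q^4\quad\text{on }2Q,\tag{10}$$
the case of a thick leaf being immediate.

**5. Partition of unity.** For each leaf choose $\chi_Q\in C_c^\infty(\frac32Q)$ by rescaling a fixed function, with $0\le\chi_Q\le1$ and $\chi_Q=1$ on $Q$. On $\Omega$, set
$$\phi_Q:=\frac{\chi_Q}{\sum_{Q'}\chi_{Q'}},\qquad \varphi_U:=\sum_{U(Q)=U}\phi_Q.$$
Then $\varphi_UZ\subset Z(U)$, and $\varphi_U\ge1/C$ on $\Omega_U$. On $2Q$, the derivatives of order $j\le2$ of all these functions are bounded by $C\ell_Q^{-j}$.

Let $0\le\chi\le1$ be supported in a set $W$, with $|\nabla\chi|\le C/\ell$. Testing $-\Delta y$ with $\chi^2y$ gives the Caccioppoli inequality
$$\ell^{-2}\|\chi\nabla y\|^2\le2\ell^{-2}\|y\|_W\|\Delta y\|_W+C\ell^{-4}\|y\|_W^2\le s^2\|\Delta y\|_W^2+Cs^{-2}\ell^{-4}\|y\|_W^2.\tag{11}$$

The function estimated in (ii) is $2\nabla\varphi_U\cdot\nabla y+y\Delta\varphi_U$. If $Q$ is assigned to $U$ and is not an interface leaf, then $\varphi_U=1$ on $2Q\cap\Omega$. So this function vanishes outside the cubes $\frac32Q$ of the interface leaves assigned to $U$. Apply (11) with $W=2Q$, use (10), and sum. This proves (ii).

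For (iii), write $w_Q:=w_{U(Q)}$. On a leaf $Q'$, the identity $\sum_Q\phi_Q=1$ gives
$$\Delta\sum_U\varphi_Uw_U=\sum_U\varphi_U\Delta w_U+\sum_Q\Big(2\nabla\phi_Q\cdot\nabla(w_Q-w_{Q'})+(w_Q-w_{Q'})\Delta\phi_Q\Big).$$
A term of the last sum is nonzero only if $Q$ and $Q'$ are neighbouring interface leaves. Apply (11) with $s=1$, $W=2Q\cap2Q'$ and $y=(v-w_{Q'})-(v-w_Q)$. By (10), the squared norm of that term on $Q'$ is at most $C(I_Q+I_{Q'})$, where
$$I_Q:=\|\Delta w_Q\|_{2Q}^2+\int_{2Q}\frac{(v-w_Q)^2}{b_{U(Q)}}.$$
Summing, with the bounded overlap of the doubles, proves (iii). ∎

Applying (5) to $\varphi_Uy$, and then (ii) with $s=1$, gives the pointwise bound
$$\varphi_U^2\,\kappa_{b_U}\le Ck_U.\tag{12}$$

### 3.2 The Estimator and the Algorithm

Let $f\in L^2(\Omega)$ and $z:=\alpha f$. When $f$ is the optimal control, $z$ is the adjoint state. For a threshold $\lambda>0$ and a ring $U$, define
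$$A_U:=\{x\in U\cap\Omega:z(x)^2\le\lambda k_U(x)\},$$
$$\eta_U^2:=\frac1\alpha\int_U\min(z^2,\lambda k_U)+\sup_{y\in Z(U),\ \|\Delta y\|\le1}\Big(\int_{A_U}fy\Big)^2.$$
At each point, the first term takes the cheaper of two options: discard the control, or keep it and pay in effective dimension. The second term measures the effect of the discarded control on the state, modulo functions harmonic in $U$.

**Algorithm 1: REGULARISE$(f,\lambda,\varepsilon)$**

**Input:** $f\in L^2(\Omega)$, $\lambda>0$, $\varepsilon\in(0,1]$.

1. If $\alpha>\varepsilon^4$, return $\alpha_h=\alpha$ and $m=0$.
2. **Estimate:** Compute $\eta_U$ for every $U\in\mathcal R$ that is not small.
3. **Mark:** Let $\mathcal M$ be the set of these rings with $\eta_U^2>\lambda$.
4. **Cover:** Obtain $m$, $\mathcal P$ and the sets $\Omega_U$ from Lemma 3.2.
5. **Regularise:** Set
$$b:=\varepsilon^4\min_{U\in\mathcal P}b_U,\qquad D:=\bigcup_{U\in\mathcal P\text{ not small}}(\Omega_U\setminus A_U).$$
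Return $m$ and the weight $\alpha_h$ that equals $\alpha$ on $D$ and $\max(\alpha,b)$ elsewhere.

The output takes finitely many values and satisfies $\alpha\le\alpha_h\le1$.

## 4 Error Estimates

In the first two theorems, $f\in L^2(\Omega)$ is arbitrary, $E(a)$ means $E(a;f)$, and $(\alpha_h,m)$ is the output of Algorithm 1.

**Theorem 4.1 (Upper bound).** *There is $C_1\ge1$, depending only on $\Omega$, such that*
$$N(\alpha_h)\le C_1\varepsilon^{-n}(m+1),\qquad E(\alpha_h)\le C_1\lambda(m+1),\tag{13}$$
*and, for every $a\in\mathcal A$,*
$$(1-C_1\varepsilon)E(\alpha_h)\le E(a)+C_1\varepsilon^{-2}\lambda N(a).\tag{14}$$

**Theorem 4.2 (Lower bound).** *Every $a\in\mathcal A$ satisfies*
$$\lambda m\le10E(a)+20\lambda N(a).$$

**Remark (Two-sided estimate).** With $\varepsilon=1$, the two theorems give
$$\frac{\lambda(m+1)}{20}\le\inf_{a\in\mathcal A}\big(E(a)+\lambda(1+N(a))\big)\le E(\alpha_h)+\lambda(1+N(\alpha_h))\le C\lambda(m+1).\tag{15}$$
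The disjoint rings $V_i$ thus certify that no weight, however irregular, improves on $\alpha_h$ by more than a constant factor.

**Theorem 4.3 (Instance optimality).** *Let $\Omega$ be as in section 2, $d\in L^2(\Omega)$ and $\alpha\in(0,1]$, and let $f$ be the optimal control. For $\mathtt{tol}>0$ and $\gamma\in(0,1]$, set*
$$N^*:=\inf\{N(a):a\in\mathcal A,\ E(a)\le\mathtt{tol}\},\qquad\varepsilon:=\frac{\gamma}{4C_1}.$$
*Run Algorithm 1 with $\lambda=2^{-j}\varepsilon^3\mathtt{tol}$, $j=0,1,\dots$, until $E(\alpha_h)\le(1+\gamma)\mathtt{tol}$. The loop stops with $j\le\lceil\log_2(1+N^*)\rceil$, and its output satisfies*
$$N(\alpha_h)\le C\gamma^{-n-3}(1+N^*).$$

**Remark (Role of the input).** Like tree approximation [13], Algorithm 1 acts on a given function. It identifies a near-best regularisation, and is not by itself a faster way to solve one problem with exact data. By (3), an approximate control may be used at the price of its error. Section 5 removes the need to know $f$.

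### Proof of Theorem 4.1

If $\alpha>\varepsilon^4$, then $E(\alpha_h)=0$ and Lemma 2.2 gives $N(\alpha_h)\le C\varepsilon^{-n}$. Assume from now on that $\alpha\le\varepsilon^4$.

No cell is marked. Every cell $U$ that is not small therefore satisfies
$$\frac1\alpha\int_{A_U}z^2\le\lambda,\qquad\frac1\alpha\int_{U\setminus A_U}k_U\le1,\qquad\Big|\int_{A_U}fy\Big|\le\sqrt\lambda\,\|\Delta y\|\quad\forall y\in Z(U).\tag{16}$$

Write $\theta:=\alpha/\alpha_h$, $[y]:=[y]_{\alpha_h}$ and $y_U:=\varphi_Uy$. By (6), $\alpha_h=\alpha$ on small cells. Hence
$$\{\theta<1\}\subset\bigcup_{U\text{ not small}}(\Omega_U\cap A_U).\tag{17}$$
Also by (6), $\alpha_h\le256\varepsilon^4b_U$ on every cell. Lemma 3.2(i) and (ii), with $s=\varepsilon$, then give
$$\sum_U\|\Delta y_U-\varphi_U\Delta y\|^2\le C\varepsilon^2[y]^2,\qquad\sum_U[y_U]^2\le C[y]^2.\tag{18}$$

**1. The effective dimension.** We have $1/\alpha_h\le1/b+\mathbf 1_D/\alpha$. Since $b\le b_U$, (12) gives $\kappa_b\le\kappa_{b_U}\le Ck_U$ on $\Omega_U$. By Lemma 2.2(a), (7) and (16),
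$$N(\alpha_h)\le N(b)+\frac1\alpha\int_D\kappa_b\le C\varepsilon^{-n}\#\mathcal P+C\#\mathcal P.$$
This is the first bound in (13).

**2. The inconsistency.** By (16), (17) and Lemma 3.2(i),
$$\alpha\int(1-\theta)f^2\le\lambda\#\mathcal P,\qquad\alpha\int_U(1-\theta)f^2\le C\lambda\quad\forall U\in\mathcal P.$$
If $U$ is not small, split
$$\int(1-\theta)fy_U=\int_{A_U}fy_U-\int_{A_U}\theta fy_U+\int_{U\setminus A_U}(1-\theta)fy_U.$$
By (16), the first term has modulus at most $\sqrt\lambda\|\Delta y_U\|$. The Cauchy–Schwarz inequality and (5) bound the moduli of the other two by
$$\Big(\alpha\int_{A_U}f^2\Big)^{1/2}\Big(\int\frac{y_U^2}{\alpha_h}\Big)^{1/2}\quad\text{and}\quad\Big(\alpha\int_U(1-\theta)f^2\Big)^{1/2}\Big(\frac1\alpha\int_{U\setminus A_U}k_U\Big)^{1/2}\|\Delta y_U\|.$$
Using (16) again,
$$\Big|\int(1-\theta)fy_U\Big|\le C\sqrt\lambda\,[y_U].\tag{19}$$
This also holds for small cells, where the left side is zero.

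Summing over the cells and using (18) gives $\int(1-\theta)fy\le C(\lambda\#\mathcal P)^{1/2}[y]$. Lemma 2.1 now yields the second bound in (13).

**3. Comparison with an arbitrary weight.** Let $a\in\mathcal A$ and $t_U:=t_U(a)$. Lemmas 2.2(c) and 3.2(i) give
$$\sum_{U\in\mathcal P}\min(1,t_U)\le CN(a).$$
In particular, $\mathcal B:=\{U\in\mathcal P:t_U>\varepsilon\}$ has at most $CN(a)/\varepsilon$ members.

Let $y$ maximise $F_{\alpha_h}$. Remove its components on these cells by setting $\tilde y:=\sum_{U\notin\mathcal B}y_U$. Then $|\tilde y|\le|y|$. By (18) and bounded overlap, $\|\Delta\tilde y\|\le\|\Delta y\|+C\varepsilon[y]$. Hence $[\tilde y]^2\le(1+C\varepsilon)[y]^2$. With (18) and (19),
$$\begin{aligned}F_{\alpha_h}(y)-F_{\alpha_h}(\tilde y)&=2\sum_{U\in\mathcal B}\int(1-\theta)fy_U+[\tilde y]^2-[y]^2\\&\le C(\lambda\#\mathcal B)^{1/2}[y]+C\varepsilon[y]^2\\&\le C\varepsilon[y]^2+C\varepsilon^{-2}\lambda N(a).\end{aligned}$$

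Next, the definition of $F$ gives
$$F_{\alpha_h}(\tilde y)-F_a(\tilde y)=\int\Big(\frac1a-\frac1{\alpha_h}\Big)(z+\tilde y)^2\le2\int_{\{\theta<1\}}\frac{z^2}a+2\int\frac{\tilde y^2}a.$$
For a cell that is not small, the definition of $A_U$ and (16) give $\int_{A_U}z^2/a\le\lambda\min(t_U,1)$. By (17), the first integral on the right is at most $C\lambda N(a)$. For the second, bounded overlap, (5) and (18) give
$$\int\frac{\tilde y^2}a\le C\sum_{U\notin\mathcal B}t_U\|\Delta y_U\|^2\le C\varepsilon[y]^2.$$

Finally, $F_a(\tilde y)\le E(a)$ and $[y]^2\le E(\alpha_h)=F_{\alpha_h}(y)$. Adding the estimates proves (14). ∎

### Proof of Theorem 4.2

Let $\theta:=\alpha/a$. For each selected ring $V$, put $t_V:=t_V(a)$ and
$$p_V:=\alpha\int_V(1-\theta)f^2,\qquad q_V:=\max_{y\in Z(V)}\Big(2\int(1-\theta)fy-[y]_a^2\Big).$$
The rings are disjoint. Inserting the sum of the local maximisers in Lemma 2.1 therefore gives $\sum_V(p_V+q_V)\le E(a)$.

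Suppose that some $V$ has both $t_V\le1/10$ and $p_V+q_V\le\lambda/10$. Since
$$\min(z^2,\lambda k_V)\le(1-\theta)z^2+\theta\lambda k_V,$$
the first term of $\eta_V^2$ is at most $p_V+\lambda t_V\le\lambda/5$.

For the second term, let $y\in Z(V)$ with $\|\Delta y\|\le1$. By (5), $y^2\le k_V$ and $[y]_a^2\le1+t_V$. On $A_V$ we have $|fy|\le\sqrt\lambda\,k_V/\alpha$. On $V\setminus A_V$ we have $|fy|\le\alpha f^2/\sqrt\lambda$. Thus
$$\begin{aligned}\Big|\int_{A_V}fy\Big|&\le\Big|\int(1-\theta)fy\Big|+\int_{A_V}\theta|fy|+\int_{V\setminus A_V}(1-\theta)|fy|\\&\le\sqrt{q_V(1+t_V)}+\sqrt\lambda\,t_V+\frac{p_V}{\sqrt\lambda}\le\frac35\sqrt\lambda.\end{aligned}$$
This gives $\eta_V^2<\lambda$, although $V$ is marked.

Each selected ring therefore has $p_V+q_V>\lambda/10$ or $t_V>1/10$. At most $10E(a)/\lambda$ rings are of the first kind. By Lemma 2.2(c), at most $20N(a)$ are of the second. ∎

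### Proof of Theorem 4.3

Choose $a\in\mathcal A$ with $E(a)\le\mathtt{tol}$ and $N(a)\le1+N^*$. Once $2^j\ge1+N^*$, (14) gives
$$E(\alpha_h)\le\frac{1+\gamma/4}{1-\gamma/4}\,\mathtt{tol}\le(1+\gamma)\mathtt{tol}.$$
So the loop stops as claimed, with $\lambda\ge\varepsilon^3\mathtt{tol}/(2+2N^*)$. Theorem 4.2 then gives $m\le40\varepsilon^{-3}(1+N^*)$, and (13) completes the proof. ∎

## 5 Noisy Targets

Suppose now that we observe only $Y=d+\sigma\xi$, where $\xi$ is Gaussian white noise on $L^2(\Omega)$ and $\sigma>0$ is known. As $S$ is Hilbert–Schmidt, $\zeta:=S\xi$ and $SY$ belong to $L^2(\Omega)$ almost surely. The symbols $f$, $f_a$, $\mathcal J_a$ and $E(a)$ still refer to the unknown target $d$.

With a weight $a\in\mathcal A$, the computed control $\hat f_a$ minimises $\|g\|_a^2-2\langle SY,g\rangle$. Let
$$\|v\|_{a,*}:=\sup\{\langle v,g\rangle:\|g\|_a\le1\}.$$
Then $\|\hat f_a-f_a\|_a=\sigma\|\zeta\|_{a,*}$, and $\|\zeta\|_{a,*}^2=\langle\xi,H_a\xi\rangle$. The excess cost $E_\sigma(a):=\mathcal J_a(\hat f_a)-\mathcal J_\alpha(f)$ therefore satisfies
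$$\|\hat f_a-f\|_\alpha^2\le E_\sigma(a)=E(a)+\sigma^2\|\zeta\|_{a,*}^2,\qquad\mathbb E\,E_\sigma(a)=E(a)+\sigma^2N(a).\tag{20}$$
The last identity requires $a$ to be deterministic. The best such weight depends on $d$, and we aim to match it using only $Y$.

### 5.1 A Data-Driven Scheme

Take $\varepsilon=1$ in section 3. Let $\mathcal K$ be the set of $v\in L^2(\Omega)$ such that, for every $U\in\mathcal R$, some $w_U\in Z$ satisfies
$$\|\Delta w_U\|^2+\int_U\frac{(v-w_U)^2}{b_U}+\frac1\alpha\int_U\Big(|v-w_U|-\sqrt{\kappa_{b_U}}\Big)_+^2\le1.\tag{21}$$
This set is convex and symmetric, and it contains zero. It is closed, by weak compactness of the unit ball of $Z$.

For a failure probability $\beta\in(0,1)$ and a parameter $\gamma\in(0,1/2]$, put
$$L:=C_2\log\frac2{\alpha\beta},\qquad\tau:=\sigma\sqrt L,\qquad\lambda:=\Big(\frac{C_3\tau}\gamma\Big)^2.$$
The constants $C_2,C_3\ge1$ depend only on $\Omega$ and are fixed in the proofs. The confidence region is
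$$\mathcal F:=\{g\in L^2(\Omega):SY-(S^2+\alpha)g\in\tau\mathcal K\}.$$
It is closed and convex, and it contains $\hat f_\alpha$.

**Algorithm 2: Adaptive regularisation with a noisy target**

Set $f^0:=0$. For $j=0,1,\dots$:

1. **Regularise:** Let $\alpha_h^j$ be the weight returned by REGULARISE$(f^j,\lambda,1)$.
2. **Solve:** Let $g^j$ be the minimiser that defines $E(\alpha_h^j;f^j)$.
3. **Correct:** Let $f^{j+1}$ be the projection of $g^j$ onto $\mathcal F$ in the norm $\|\cdot\|_\alpha$.

**Theorem 5.1 (Oracle inequality).** *Let $\Omega$ be as in section 2, $d\in L^2(\Omega)$ and $\alpha\in(0,1]$. With probability at least $1-\beta$, the following hold simultaneously for all $j\ge0$ and all $a\in\mathcal A$:*
$$\|f^j-f\|_\alpha^2\le(1+4\gamma)E(a)+C\gamma^{-1}\sigma^2L\,(1+N(a))+\gamma^j\|d\|^2,\tag{22}$$
$$E_\sigma(\alpha_h^j)\le C\Big(E(a)+\gamma^{-2}\sigma^2L\,(1+N(a))+\gamma^j\|d\|^2\Big).\tag{23}$$

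The term $\gamma^j\|d\|^2$ is at most $\sigma^2$ once $j\ge\log_2(\|d\|^2/\sigma^2)$.

**Theorem 5.2 (The logarithm is necessary).** *For every $C_*\ge1$ there are $c,\alpha_0>0$ with the following property. Let $\alpha\le\alpha_0$ and $\sigma,\Lambda>0$. Suppose an estimator $\hat g=\hat g(Y)$ satisfies*
$$\|\hat g-f\|_\alpha^2\le C_*\inf_{a\in\mathcal A}\big(E(a)+\Lambda\sigma^2(1+N(a))\big)$$
*with probability at least $3/4$, for every target with $\|d\|^2\le\sigma^2\log(1/\alpha)$. Then $\Lambda\ge c\log(1/\alpha)$.*

Theorem 5.1 rests on two lemmata. The first shows that the finitely many constraints (21) control all weights at once.

**Lemma 5.3 (From rings to arbitrary weights).** *If $v\in\mathcal K$ and $a\in\mathcal A$, then $\|v\|_{a,*}^2\le C(1+N(a))$.*

*Proof.* Apply Lemma 3.2 to the set of rings that are not small and have $t_U(a)>1$. Lemma 2.2(c) gives $m\le2N(a)$, so $\#\mathcal P\le C(1+N(a))$.

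Take $w_U$ from (21) and set $w:=\sum_U\varphi_Uw_U$. Lemma 3.2(iii) gives $\|\Delta w\|^2\le C\#\mathcal P$. By bounded overlap,
$$\int\frac{(v-w)^2}a\le C\sum_U\int\frac{\varphi_U^2(v-w_U)^2}a.$$
On a small cell $b_U\le\alpha\le a$, so the corresponding summand is at most one. On any other cell $t_U(a)\le1$. There (21) and (12) bound the summand by
$$2\int\frac{\varphi_U^2\kappa_{b_U}}a+2\le Ct_U(a)+2\le C.$$
Hence, for every $g$,
$$\langle v,g\rangle=\langle-\Delta w,Sg\rangle+\langle v-w,g\rangle\le C(\#\mathcal P)^{1/2}\|g\|_a.\qquad∎$$

**Lemma 5.4 (Coverage).** *If $C_2$ is large enough, then $\zeta/\sqrt L\in\mathcal K$ with probability at least $1-\beta$.*

*Proof.* Fix $U\in\mathcal R$ and write $K$, $H$, $\kappa$ for $K_{b_U}$, $H_{b_U}$, $\kappa_{b_U}$. Put $w:=SH\xi$ and $e:=\zeta-w=S(I+K)^{-1}\xi$. Note that $H^2+K(I+K)^{-2}=H$. With $v=\zeta/\sqrt L$ and $w_U=w/\sqrt L$, the left side of (21) therefore equals
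$$\frac1L\Big(\langle\xi,H\xi\rangle+\frac1\alpha\int_U\big(|e|-\sqrt{L\kappa}\big)_+^2\Big).$$

The eigenvalues $h_i$ of $H$ lie in $[0,1]$, and their sum is at most $C$ by (7). Thus
$$\mathbb E\exp\big(\tfrac14\langle\xi,H\xi\rangle\big)=\prod_i(1-h_i/2)^{-1/2}\le C.$$
So $\langle\xi,H\xi\rangle>L/2$ with probability at most $C\exp(-L/8)$.

Each $e(x)$ is a centred Gaussian with variance $\|(I+K)^{-1}G_x\|^2\le\kappa(x)\le C$. Hence
$$\mathbb E\big(|e(x)|-\sqrt{L\kappa(x)}\big)_+^2\le C\exp(-L/2).$$
By Fubini's theorem and Markov's inequality, the second term in the bracket exceeds $L/2$ with probability at most $C\alpha^{-1}\exp(-L/2)$.

Since $\#\mathcal R\le C/\alpha$, the total failure probability is at most $C\alpha^{-2}\exp(-L/8)$. This is at most $\beta$ for large $C_2$. ∎

### Proof of Theorem 5.1

Work on the event of Lemma 5.4. There $SY-(S^2+\alpha)f=\sigma\zeta\in\tau\mathcal K$, so $f\in\mathcal F$. Fix $a\in\mathcal A$ and set
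$$\Phi:=E(a)+\lambda(1+N(a)),\qquad D_j:=\|f^j-f\|_\alpha^2.$$
The constants $C$ in steps 1 and 2, up to the choice of $C_3$, do not depend on $\lambda$.

**1. The regularisation step.** Apply (15) to $f^j$ and then use (3). This gives
$$E(\alpha_h^j;f^j)+\lambda(1+N(\alpha_h^j))\le C(\Phi+D_j).\tag{24}$$
Let $\bar a:=\min(a,\alpha_h^j)$. By Lemma 2.2(a) and (24),
$$\lambda(1+N(\bar a))\le C(\Phi+D_j).$$
The definitions of $g^j$ and $f_a$ give
$$\begin{aligned}\|g^j-f_a\|_{\bar a}^2&=\|g^j-f_a\|_\alpha^2+\int(\bar a-\alpha)(g^j-f_a)^2\\&\le3\big(E(\alpha_h^j;f^j)+D_j+E(a)\big)\le C(\Phi+D_j).\end{aligned}$$
Lemma 5.3, applied with the weight $\bar a$, now yields
$$\langle v,g^j-f_a\rangle\le C\lambda^{-1/2}(\Phi+D_j)\qquad\forall v\in\mathcal K.\tag{25}$$

**2. The correction step.** Let $e:=f^{j+1}-f$. Both $f$ and $f^{j+1}$ lie in $\mathcal F$, so $(S^2+\alpha)e\in2\tau\mathcal K$. The variational inequality for the projection, followed by (25), gives
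$$\begin{aligned}D_{j+1}&\le\langle(S^2+\alpha)e,\,g^j-f\rangle\\&=\langle(S^2+\alpha)e,\,f_a-f\rangle+\langle(S^2+\alpha)e,\,g^j-f_a\rangle\\&\le\tfrac12D_{j+1}+\tfrac12E(a)+C\tau\lambda^{-1/2}(\Phi+D_j).\end{aligned}$$
Choose $C_3$ to be at least twice the last constant. Then
$$D_{j+1}\le E(a)+\gamma(\Phi+D_j).$$
Since $D_0=\|f\|_\alpha^2\le\|d\|^2$, induction gives
$$D_j\le\frac{(1+\gamma)E(a)+\gamma\lambda(1+N(a))}{1-\gamma}+\gamma^j\|d\|^2.$$
This proves (22).

**3. The excess cost.** By (20), (3) and Lemma 5.3,
$$E_\sigma(\alpha_h^j)\le2E(\alpha_h^j;f^j)+2D_j+C\tau^2(1+N(\alpha_h^j)).$$
Lemma 5.3 holds for all weights, so it applies although $\alpha_h^j$ depends on the noise. As $\tau^2\le\lambda$, (24) bounds the right side by $C(\Phi+D_j)$. Now (23) follows from (22). ∎

### Proof of Theorem 5.2

Let $T\ge1$, to be fixed, and put $\ell:=T\alpha^{1/4}$. For small $\alpha$, the domain contains $M\ge16$ disjoint cubes of side $\ell$, with $\ell^{-n}/C\le M\le1/\alpha$. Let $d_i$ be a rescaled smooth bump in the $i$th cube, with
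$$\|d_i\|^2=A^2:=\tfrac14\sigma^2\log M,\qquad\|\Delta d_i\|\le CA\ell^{-2}.$$

Let $a_i=\alpha$ on that cube and $a_i=\infty$ elsewhere. Lemma 2.2(b) gives $N(a_i)\le CT^n$. For the target $d_i$, the control $-\Delta d_i$ shows that $\min\mathcal J_{a_i}\le CA^2T^{-4}$. This bounds both $E(a_i)$ and $\|Sf-d_i\|^2$. So, with probability at least $3/4$,
$$\|S\hat g-d_i\|^2\le CC_*\big(A^2T^{-4}+\Lambda\sigma^2T^n\big).\tag{26}$$

We have $\|d_i-d_k\|^2=2A^2$ for $i\ne k$. If the right side of (26) were below $A^2/2$, the target nearest to $S\hat g$ would identify $i$ with probability at least $3/4$.

However, the Kullback–Leibler divergence between any two of the laws is $A^2/\sigma^2$. By Fano's inequality [22, Chapter 2], the average probability of correct identification is at most
$$\frac{A^2/\sigma^2+\log2}{\log M}\le\frac12.$$
The right side of (26) is therefore at least $A^2/2$.

Fix $T$ so that $CC_*T^{-4}\le1/4$. Then $\Lambda$ is at least a constant multiple of $\log M$, and hence of $\log(1/\alpha)$ for small $\alpha$. ∎

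## 6 Examples

**Example 1 (Boundary layers).** Take $\Omega=(0,1)$ and $d=1$, as in [1, Example 2]. With $\ell:=\alpha^{1/4}$ and $\mu:=\exp(i\pi/4)/\ell$, the optimal state is $u=1+v$, where
$$v(x)=-\operatorname{Re}\frac{\cosh(\mu(x-1/2))}{\cosh(\mu/2)}.$$
For $j\le2$, we have $|v^{(j)}(x)|\le C\ell^{-j}\exp(-\operatorname{dist}(x,\partial\Omega)/(\sqrt2\ell))$.

Let $\chi$ be a smooth cut-off at scale $\ell$ that equals one within $T\ell$ of the boundary and vanishes beyond $(T+1)\ell$. Set $a=\alpha$ within $(T+1)\ell$ of the boundary and $a=1$ elsewhere. If the two layers overlap, take $\chi=1$.

The control $g=-(\chi v)''$ has state $1+\chi v$. So (2) gives $E(a)\le C\ell\exp(-\sqrt2T)$, while Lemma 2.2 gives $N(a)\le C(T+1)$. For $\mathtt{tol}\le\alpha^{1/4}$, Theorem 4.3 with $\gamma=1$ returns a weight with $E(\alpha_h)\le2\,\mathtt{tol}$ and
$$N(\alpha_h)\le C\big(1+\log(\alpha^{1/4}/\mathtt{tol})\big).$$

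For a constant $a\le1$, the sine expansion shows that $\min\mathcal J_a$ is comparable to $a^{1/4}$ and $N(a)$ to $a^{-1/4}$. For small $\alpha$, a constant weight of the same accuracy thus needs effective dimension of order $\alpha^{-1/4}$. This is consistent with the concentration of $\alpha_h$ near the boundary seen in [1].

**Example 2 (Point sources in noise).** Let $\sigma\le1$, $\alpha=\sigma^8$ and $d=\sum_{i=1}^kc_iG_{x_i}$. Suppose each $x_i$ is farther than $\ell:=\sigma^2$ from the boundary. We assume nothing about the signs of the $c_i$ or the distances between the points.

Replace each Dirac mass by the uniform density of the same mass on the Euclidean ball of radius $\ell$. By the mean value property, this changes $G_{x_i}$ only inside that ball, by a function of squared norm $C\ell^{4-n}$. The cost of each unit density is also $C\ell^{4-n}$. With $a=\alpha$ on the balls and $a=\infty$ elsewhere,
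$$E(a)\le C\sigma^2\Big(\sum_i|c_i|\Big)^2,\qquad N(a)\le Ck.$$
Take $\gamma=1/2$ and $j\ge\log_2(\|d\|^2/\sigma^2)$. Theorem 5.1 gives, with probability at least $1-\beta$,
$$E_\sigma(\alpha_h^j)\le C\sigma^2\Big(k\log\frac2{\sigma\beta}+\Big(\sum_i|c_i|\Big)^2\Big).$$
The algorithm is given neither $k$ nor the positions.

Constant weights do much worse, even for one fixed source $d=G_{x_0}$. Let $(\mu_i,e_i)$ be the Dirichlet eigenpairs and put $\nu_i:=1/(a\mu_i^2)$. Then
$$\mathbb E\|S\hat f_a-d\|^2=\sum_i\frac{\mu_i^{-2}e_i(x_0)^2+\sigma^2\nu_i^2}{(1+\nu_i)^2}.$$
By the global and local Weyl laws, both $\#\{i:\mu_i\le\mu\}$ and $\sum_{\mu_i\le\mu}e_i(x_0)^2$ are asymptotic to positive multiples of $\mu^{n/2}$.

If $a\ge\sigma^2$, keep the bias terms with $1/\sigma<\mu_i\le2/\sigma$. If $a<\sigma^2$, keep the variance terms with $\mu_i\le1/\sigma$. For small $\sigma$, the sum is at least $c\sigma^{2-n/2}$ in both cases, with $c>0$ independent of $a$. Since $\|u-d\|^2\le C\sigma^2$, the same order bounds $\mathbb E\|\hat f_a-f\|_\alpha^2$ from below.

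In three dimensions, adaptive regularisation thus reduces the squared error from order at least $\sigma^{1/2}$ to order $\sigma^2\log(1/\sigma)$.

## 7 Conclusions

For unconstrained Poisson control, the trade-off between inconsistency and effective dimension is governed, up to constants, by a packing of rings. One round of estimating and marking yields a near-optimal weight, together with a certificate that applies to every measurable competitor. Combined with a convex correction, it gives a data-driven regularisation whose logarithmic loss is of the smallest possible order.

Three extensions remain open. The first is the finite element discretisation of the subproblems, with a bound on its arithmetic cost. The second is to nonconvex polyhedra, for which only Lemma 2.2(b) is missing. The third is to control or state constraints, where the target-to-state map is nonlinear and the effective dimension needs a replacement.
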